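# Learning Deep ReLU Networks with $L^p$ Gradients Is Fixed-Parameter Tractable Exactly When $p\ge k-1$

Claude

*Autonomous unpublished manuscript*

## Abstract

Chen, Klivans and Meka learn bias-free ReLU networks over Gaussian inputs in time that is a fixed polynomial in the dimension $d$, multiplied by a function of the network's parameters. Later work cut these parameters down to the rank $k$ and the ratio of the worst-case Lipschitz constant to the target error. We determine how far the Lipschitz assumption can be relaxed in the statistical query model.

Assume only that the gradient has Gaussian $L^p$ norm at most $\Lambda$, and let $\kappa=\Lambda/\varepsilon$. For every fixed $k\ge3$ and $2\le p<\infty$, we find the optimal cost of learning to error $\varepsilon$, up to a constant factor in the exponent. If $p<k-1$, the cost is $d^{\Theta(\kappa)}$, so no fixed polynomial suffices. If $p>k-1$, a fixed polynomial suffices, and the best multiplier is $\exp(\Theta(\kappa^{p/(p-k+1)}))$. At $p=k-1$ a fixed polynomial still suffices, but the best multiplier is doubly exponential, $\exp(\exp(\Theta(\kappa^p)))$.

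The lower bounds come from networks whose level sets are built from spherical designs. The matching algorithm is a form of filtered PCA that uses the label only through $y$ and $y^2$.

## 1 Introduction

This paper concerns the following class of functions.

**Definition 1.1.** The class $\mathcal H_{k,p}(\Lambda)$ consists of the functions $F:\mathbb R^d\to\mathbb R$ such that:

- $F$ depends only on the projection of its input to a $k$-dimensional subspace $V$;
- $F$ is positively homogeneous, meaning $F(tx)=tF(x)$ for $t\ge0$;
- $F$ is Lipschitz, with no bound on the constant, and $\mathbb E|\nabla F(x)|^p\le\Lambda^p$ for $x\sim\mathcal N(0,I_d)$.

A bias-free ReLU network of any size and depth belongs to this class if its first weight matrix has rank at most $k$ and its gradient meets the moment bound.

**Learning with statistical queries.** Examples are pairs $(x,y)$ with $x\sim\mathcal N(0,I_d)$ and $y=F(x)$. A statistical query (SQ) algorithm adaptively submits functions $\psi(x,y)\in[-1,1]$ and receives their expectations up to an adversarial error $\tau$. Its *cost* is the larger of $1/\tau$ and the number of queries. It *learns to error $\varepsilon$* if, with probability at least $2/3$, its output $\widehat F$ satisfies $\mathbb E(\widehat F-F)^2\le\varepsilon^2$. We write $\kappa=\Lambda/\varepsilon$.

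Chen, Klivans and Meka [CKM20] proved that learning $\Lambda$-Lipschitz bias-free networks is fixed-parameter tractable. Diakonikolas, Iakovidis, Kane and Ren [DIKR25] removed the dependence on network size and obtained complexity $\mathrm{poly}(d)\,2^{\mathrm{poly}(k\kappa)}$.

Both analyses need the gradient to be bounded everywhere. The example that [CKM20] gives to justify a Lipschitz assumption is a narrow spike, but an average-case gradient bound already disposes of spikes. Indeed, for $p\ge2$ every function in $\mathcal H_{k,p}(\Lambda)$ is within $\varepsilon$ of a polynomial of degree $\kappa^2$ in $k$ linear forms. One could therefore hope that an average-case bound also suffices for efficient learning.

Whether it does depends on how $p$ compares with $k-1$. For $t\ge2$, put
$$
\omega(t)=\begin{cases}1,&p<k-1,\\ (\log t)^{1/p},&p=k-1,\\ t^{1-(k-1)/p},&p>k-1.\end{cases}
$$

**Theorem 1.2 (Main; see Theorems 4.1 and 5.1 for the full tradeoff).** Fix $k\ge3$ and $2\le p<\infty$. There is $c>0$ such that, for large $d$ and $4\le\kappa\le d^c$, the optimal SQ cost of learning $\mathcal H_{k,p}(\Lambda)$ to error $\varepsilon$ is
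$$d^{\,\Theta(1+\kappa/\omega(\log d))}.$$
The algorithm runs in time polynomial in this cost. The lower bound holds for bias-free ReLU networks with noiseless labels.

The same tradeoff identifies the best fixed-parameter bound.

**Corollary 1.3.** Fix also $A\ge4$. Let $g(\kappa)$ be the least number such that cost $g(\kappa)d^A$ is achievable for every $d$. For large $\kappa$,
$$
g(\kappa)=\begin{cases}\infty,&p<k-1,\\ \exp(\exp(\Theta(\kappa^p))),&p=k-1,\\ \exp(\Theta(\kappa^{p/(p-k+1)})),&p>k-1.\end{cases}
$$

In particular, under the common assumption that $\mathbb E|\nabla F|^2$ is bounded, the problem is fixed-parameter tractable if and only if $k\le3$. At rank three the optimal cost is $d^{\Theta(1+\kappa/\sqrt{\log\log d})}$.

For $p>2(k-1)$, the exponent of $\kappa$ is below $2$. At fixed rank, this improves the accuracy dependence of [CKM20, DIKR25] under a weaker assumption than theirs.

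The following example explains the location of the threshold.

**Example 1.4.** Write $x=(u,z)\in\mathbb R\times\mathbb R^{k-1}$ and let $F=\max(u,0)\,v(z/|z|)$. Here $v$ is a nonconstant Lipschitz function that is uncorrelated, after any transformation, with polynomials of degree at most $N$ on the sphere (Lemma 4.3). Given $u$ and the label, $z$ then has exactly Gaussian moments up to degree $N$. The gradient blows up like $1/|z|$ near the $u$-axis, so it lies in $L^p$ precisely when $p<k-1$.

The results have three limitations. Constants depend on $k$ and $p$. The learner is improper. Finally, we do not bound the size of the hard networks, so the lower bounds concern size-independent guarantees such as that of [DIKR25].

### 1.1 Prior Work on Learning Homogeneous Networks

**Algorithmic results.** Filtered PCA was introduced in [CM20] and adapted to networks in [CKM20]. The works [DIKZ25, DIKR25] developed a general version: grid the subspace found so far, compute moments on each cell, and add a direction that these moments reveal. Our algorithm follows that scheme. Our contribution is a sharp estimate of when some moment must be large. The general theorem of [DIKR25] allows an $L^2$ gradient bound but assumes such an estimate, which it verifies for homogeneous functions in the Lipschitz case.

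Damian, Lee and Bruna [DLB25] recover the subspace of any fixed piecewise-linear link from $O(d)$ samples, with a constant that depends on the link. For SQ learners and $p<k-1$, Corollary 1.3 shows that no such guarantee can be uniform in $k$ and $\kappa$.

**Lower bounds.** The bound of [DKKZ20] for shallow networks concerns only correlational queries $\mathbb E[y\,\psi(x)]$, which filtering evades. Our optimal algorithm for $p<k-1$ needs only correlations, so below the threshold filtering gains at most a constant factor in the exponent. The noiseless lower bounds of [CGKM22] use growing rank. Those for periodic functions [SVWX17, DKRS23] use a frequency that grows with the dimension.

Lattice methods can beat SQ bounds on some noiseless problems [SZB21], and we make no claim about such methods.

### 1.2 Other Related Work

**Moment matching.** We pass from moments to queries using a theorem of Diakonikolas, Kane, Ren and Sun [DKRS23]. Applying it conditionally on the label and some known coordinates is an idea from [DIKR25]. Regular polygons and spherical designs appear in the lower bounds of [DKKZ20, DKS23]. Building a deterministic link by evolving its level sets under moment constraints goes back to [DPLB24]. Homogeneity forces us to meet those constraints at many scales at once.

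**Membership queries.** A learner that can choose its inputs needs only moment bounds on the function and its gradient, at every fixed rank [DKKTZ24].

## 2 Proof Overview

**Where the Lipschitz bound is used.** Suppose the learner has found one relevant coordinate $u$ and is looking for the others, $z\in\mathbb R^{k-1}$. For $u>0$ we can write $F(u,z)=u f(z/u)$, so examples with large $u$ magnify $f$ near the origin. A Lipschitz $f$ is nearly constant there. If $f$ varies elsewhere, the law of $f(z/u)$ must change with $u$, and this change shows in the conditional second moments of $z$. Under an $L^p$ bound, $f$ can keep oscillating down to much smaller scales.

**Two budgets.** Paying $d^{O(N)}$ gives the learner moments of degree $N$ in unknown directions. These resolve angular frequency $N$ in $f$. Paying $e^{O(L)}$ gives it filters of degree $L$ in $u$, and these resolve radial distances of order $1/L$. A function that escapes both should have gradient about $\min(L,N/|s|)$ at the point $s$. On the unit ball this has $L^p$ norm of order $N\omega(L/N)$. Our two theorems confirm this heuristic, and setting $L\approx N\log d$ gives Theorem 1.2.

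**The hard networks.** Far from the origin, the sublevel sets of $f$ are tubes around the rays through a spherical design. Near the origin they are concentric shells. Both shapes have vanishing angular moments, so only a radial signal remains. A fixed-point argument adjusts the widths until this signal has no low frequencies.

**The algorithm.** If no moment is large, we subtract from $F$ a homogeneous function of the known coordinates, leaving a residual $G$. Moments of $y$ show that $G$ has only high frequencies. The gradient bound then makes $G$ small near $z=0$. Moments of $y^2$ show that the mean square of $G$ near $z=0$ is comparable to its overall mean square. Hence $G$ is small overall.

## 3 Technical Preliminaries

### 3.1 Notation

Constants $C,c>0$ depend only on $k$ and $p$ and may change from line to line. We write $|\cdot|$ for the Euclidean norm, $\|\cdot\|_r$ for the Gaussian $L^r$ norm, and $\asymp$ for equality up to constant factors. The unit sphere of $\mathbb R^k$ is $S$, and $\int_S$ uses its uniform probability measure.

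The orthonormal Hermite polynomials $H_\alpha$ satisfy $\|H_\alpha\|_r\le(r-1)^{|\alpha|/2}$ for $r\ge2$. A standard Gaussian in at most $k$ dimensions satisfies
$$(c\sqrt n)^n\le\mathbb E|x|^n\le(C\sqrt n)^n\qquad(n\ge1).\tag{1}$$

### 3.2 Analysis on the Sphere

If $G$ is positively homogeneous, then $\nabla G$ is constant along rays and $|G(x)|\le|x||\nabla G(x)|$. The Sobolev embedding on $S$ therefore gives the following.

**Fact 3.1.** If $G\in\mathcal H_{k,p}(1)$, then $\|G\|_r\le C$ for some $r=r(k)>2$. If $p\ge k-1$, then also $\|G\|_8\le C$.

**Fact 3.2 (standard; see [DX13] for (b) and (c)).**

(a) If a polynomial of degree $n\ge1$ in at most $k$ variables is bounded by $1$ on a ball of radius $1/2$ inside the unit ball, then its coefficients have $\ell_1$ norm at most $C^n$.

(b) On a unit sphere in at most $k$ dimensions, the supremum of a polynomial of degree $n\ge1$ is at most $Cn^k$ times its $L^2$ norm.

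(c) (Jackson's theorem.) For each $L\ge1$ there is a self-adjoint contraction $J$ of $L^2(S)$ that commutes with all orthogonal maps, has range in the polynomials of degree at most $L$, and satisfies $\|G-JG\|_{L^p(S)}\le(C/L)\|\nabla G\|_{L^p(S)}$.

**Fact 3.3 (well-separated designs [BRV15]).** For $2\le m\le k$ and $N\ge1$, there is a set $X\subset\mathbb S^{m-1}$ with $|X|\asymp N^{m-1}$ and pairwise distances at least $c/N$, such that $\sum_{x\in X}Y(x)=0$ for every spherical harmonic $Y$ of degree $1,\dots,N$. For $m=2$, take a regular $(N+1)$-gon.

The next lemma is proved in Appendix A.2.

**Lemma 3.4.** Let $0<r\le1/2$ and let $\mu\le k+2$ be a positive integer. Some polynomial in $\rho^2$ of degree at most $C/r$ is $\asymp(r+\rho)^{-\mu}$ on $0\le\rho\le1$.

### 3.3 Hidden Subspaces

**Fact 3.5 ([DKRS23, Proposition 3.1], with both of its exponent parameters set to $1/10$).** There is $c_0>0$ such that the following holds for large $n$, even $N$, and $m,N\le n^{1/20}$. Let $\mathcal A$ be a distribution on $\mathbb R^m$ with $|\mathbb E_{\mathcal A}P-\mathbb E_{\mathcal N}P|\le\nu\|P\|_2$ for all polynomials $P$ of degree at most $N$.

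Let $U$ be a uniformly random $n\times m$ matrix with orthonormal columns. Let $\mathcal A_U$ be the law under which $U^\top x\sim\mathcal A$ and the orthogonal component of $x$ is an independent standard Gaussian. Then for every $\psi:\mathbb R^n\to[-1,1]$,
$$\Pr_U\big[\,|\mathbb E_{\mathcal A_U}\psi-\mathbb E_{\mathcal N}\psi|>n^{-N/16}+2\nu\,\big]\le2^{-n^{c_0}}.$$

## 4 Networks with Uninformative Level Sets

**Theorem 4.1.** Let $d\ge C$, let $2\le N\le d^c$ be even, and let $L\ge CN$. Any SQ algorithm that learns the bias-free ReLU networks in $\mathcal H_{k,p}(\Lambda)$ to error $c\Lambda/(N\omega(L/N))$ has cost at least $\min(d^{N/20},e^{cL})$.

Throughout this section $m=k-1$. The main work is the following construction.

**Proposition 4.2.** For $N\ge2$ and $L\ge CN$, there is a bias-free ReLU network $y=F(u,z)$ on $\mathbb R\times\mathbb R^m$ such that:

1. $\|\nabla F\|_p\le CN\omega(L/N)$;
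2. $\sum_{1\le|\alpha|\le N}\mathbb E\,\big|\mathbb E[H_\alpha(z)\mid u,y]\big|\le e^{-cL}$;
3. $\mathbb E_u\inf_{b\in\mathbb R}\mathbb E[\min(1,(y-b)^2)\mid u]\ge c$.

### 4.1 Cancelling the Angular Moments

**Lemma 4.3.** There are a constant $\beta_0>0$ and a $CN$-Lipschitz function $v:\mathbb S^{m-1}\to[0,1]$ with the following property. For $0\le t<\beta_0$, the set $\{v\le t\}$ has measure $t$, and its indicator is orthogonal to all spherical harmonics of degree $1,\dots,N$.

*Proof.* Take $X$ from Fact 3.3, and let $r_0\asymp1/N$ be a third of the guaranteed separation. For $r\le r_0$, the caps of radius $r$ around $X$ are disjoint. Let $\mathcal V(r)$ be their total measure. Then $\mathcal V(r_0)\ge\beta_0$ for a constant $\beta_0$, and $0<\mathcal V'(r)\le C|X|r^{m-2}\le CN$ for $r>0$.

Set $v(\theta)=\mathcal V(\min(\mathrm{dist}(\theta,X),r_0))$. Each sublevel set in the statement is a union of congruent caps. By the Funk–Hecke formula, the integral of a harmonic $Y$ over the cap at $x$ is a multiple of $Y(x)$, with the same multiple for every cap. These integrals sum to zero. ∎

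### 4.2 Cancelling the Radial Moments

Fix a sufficiently small constant $\beta<\beta_0/2$. Divide the ball of radius $N+1$ in $\mathbb R^m$ into cells
$$C_j=\{j-1\le|s|<j\}\quad(1\le j<N),\qquad C_N=\{N-1\le|s|<N+1\}.$$
For $t\in[0,1]$, put $\rho_t=N+\beta(1-t)$.

Given a continuous radial function $A:\mathbb R^m\to[0,2\beta]$, choose $r_j$ so that the shell
$$\Sigma_j=\{s:\big||s|-j+\tfrac12\big|\le r_j\}$$
has volume $\int_{C_j}A\,\mathbf 1_{|s|<\rho_t}$. While $r_j\le1/4$, the volume of $\Sigma_j$ grows in $r_j$ at a rate $\asymp\mathrm{vol}(C_j)$. So for small $\beta$ this determines some $r_j\le1/4$. Define
$$D_t(A)=A\,\mathbf 1_{|s|<\rho_t}-\sum_j\mathbf 1_{\Sigma_j}.$$

This radial function vanishes outside the cells and has integral zero on each cell. Also $D_t(0)=0$ almost everywhere. Shells in the same cell are nested, so the $L^1$ distance between two of them is the difference of their volumes. Hence
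$$\int_{C_j}|D_t(A)-D_{t'}(A')|\le C\,\mathrm{vol}(C_j)\big(\|A-A'\|_\infty+|t-t'|\big).\tag{2}$$

**Lemma 4.4.** There are a constant $\vartheta>0$ and radial functions $A_t:\mathbb R^m\to[0,2\beta]$ for $t\in[0,1]$, with $A_0=0$, such that:

(a) $\beta/2\le(A_t-A_{t'})/(t-t')\le3\beta/2$ and $|\nabla A_t(s)|\le C\min(1,N/|s|)$;

(b) the function $g_t=A_t-D_t(A_t)-\beta t$ is integrable, its Fourier transform vanishes on $|\xi|\le\vartheta$, and $\int|g_t-g_{t'}|\le CN^m|t-t'|$.

*Proof.* Fix a radial Schwartz function $K_0$ whose Fourier transform is $1$ on the unit ball. Put $K(s)=\vartheta^mK_0(\vartheta s)$, where $\vartheta\le1$ will be chosen below.

Suppose $g$ is radial and vanishes outside the cells, with $\int_{C_j}g=0$ and $\int_{C_j}|g|\le M\,\mathrm{vol}(C_j)$ for all $j$. In polar coordinates, $g$ integrates to zero along each radial segment of each cell. These segments have length at most $2$. On each segment, subtract from $K(s-x)$ its value at an endpoint. This gives
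$$|K*g(s)|\le CM\vartheta\int_{|x|\le N+1}\frac{\vartheta^m\,dx}{(1+\vartheta|s-x|)^{m+1}},$$
and the same bound holds for $\nabla K*g$. The integral is at most $C$, and it is at most $C/(\vartheta|s|)$ when $|s|\ge2(N+1)$. Therefore, with $C$ independent of $\vartheta$,
$$\|K*g\|_\infty\le CM\vartheta,\qquad|\nabla K*g(s)|\le CM\min(1,N/|s|).\tag{3}$$

Consider the map $A\mapsto\beta t+K*D_t(A)$ on continuous radial functions with values in $[0,2\beta t]$. By (2) and (3), for small $\vartheta$ it preserves this set and contracts the supremum norm. Let $A_t$ be its fixed point. The same two inequalities give
$$\|A_t-A_{t'}-\beta(t-t')\|_\infty\le C\vartheta\big(\|A_t-A_{t'}\|_\infty+|t-t'|\big).$$
If $\vartheta$ is small compared with $\beta$, this forces the left side to be at most $\beta|t-t'|/2$. Together with (3), this proves (a).

The fixed-point equation says $g_t=K*D_t(A_t)-D_t(A_t)$. Since $\widehat K=1$ on $|\xi|\le\vartheta$, the Fourier transform of $g_t$ vanishes there. The $L^1$ bound follows by summing (2) over the cells. ∎

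### 4.3 The Hard Function

Let $r_j(t)$ be the half-widths determined by $t$ and $A_t$. Their difference quotients in $t$ lie in $[c,C]$. Indeed, by Lemma 4.4(a) the volume assigned to $\Sigma_j$ grows at a rate $\asymp\beta\,\mathrm{vol}(C_j)$. The motion of $\rho_t$ subtracts only $O(\beta^2)\mathrm{vol}(C_N)$ from the last rate.

Define increasing closed sets
$$E_t=\bigcup_j\Big\{\big||s|-j+\tfrac12\big|\le r_j(t)\Big\}\ \cup\ \Big\{|s|\ge\rho_t,\ v(s/|s|)\le A_t(s)\Big\}.\tag{4}$$
Let $f(s)$ be the first $t\in[0,1]$ with $s\in E_t$, or $1$ if there is none. Thus $\{f\le t\}=E_t$ for $t<1$.

**Lemma 4.5.**

(a) The function $f$ is Lipschitz, with $|\nabla f(s)|\le C\min(1,N/|s|)$. Its gradient is nonzero almost everywhere on $\{f<1\}$. Almost every point of $\{f=1\}$ is interior to that set.

(b) If $L\ge CN$, $0<u\le\sqrt L$ and $|\alpha|\le N$, then the function
$$t\longmapsto\mathbb E_z\big[\mathbf 1_{f(Lz/u)\le t}\,H_\alpha(z)\big]-\beta t\,\mathbf 1_{\alpha=0}$$
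vanishes at $0$ and is $e^{-cL}$-Lipschitz on $[0,1)$.

*Proof.* (a) As $t$ grows, each inequality in (4) gains slack at a rate in $[c,C]$. As $s$ moves, the slack changes at rate at most $C\min(1,N/|s|)$. This is because the radial inequalities matter only for $|s|\le N+1$, and the angular one only for $|s|\ge N$. So if $s\in E_t$, a nearby point $s'$ has $f(s')\le t+C\min(1,N/|s|)|s-s'|$. This proves the gradient bound.

If $0<f(s)<1$, one of the inequalities is tight at $t=f(s)$. Moving radially, or away from the nearest design point, violates it at a linear rate. Then $f$ increases at a linear rate too, so $\nabla f(s)\ne0$ if it exists. Finally, $E_0$ and $E_1\setminus\{f<1\}$ are null sets, and $E_1$ is closed.

(b) On almost every sphere around the origin, $\mathbf 1_{E_t}$ has average $A_t-D_t(A_t)=\beta t+g_t$. By Lemma 4.3 it is orthogonal there to the harmonics of degree $1,\dots,N$. The function in the statement is therefore $\mathbb E_z[g_t(Lz/u)H_\alpha(z)]$, and $g_0=0$.

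The Fourier transform of $z\mapsto(g_t-g_{t'})(Lz/u)$ vanishes for $|\xi|\le\vartheta\sqrt L$ and is bounded by $CN^m|t-t'|$. The Fourier transform of $H_\alpha$ times the Gaussian density has modulus
$$\frac{|\xi^\alpha|}{\sqrt{\alpha!}}e^{-|\xi|^2/2}\le2^{N/2}e^{-|\xi|^2/4}.$$
By Parseval's identity, the Lipschitz constant is at most $CN^m2^{N/2}e^{-\vartheta^2L/8}\le e^{-cL}$. ∎

*Proof of Proposition 4.2.* Let $F(u,z)=u f(Lz/u)$ for $u>0$, and let $F=0$ for $u\le0$. This function is continuous and positively homogeneous. We verify the three properties for $F$. Appendix A.1 transfers them to a network.

With $s=Lz/u$, we have $\nabla_zF=L\nabla f(s)$ and $\partial_uF=f(s)-\langle s,\nabla f(s)\rangle$. So
$$|\nabla F|\le CN\big(1+\min(L/N,\,|u|/|z|)\big).\tag{5}$$
Since $\Pr[|u|/|z|>t]\le Ct^{-m}$, we get
$$\|\nabla F\|_p^p\le CN^p\Big(1+\int_1^{L/N}t^{p-1-m}\,dt\Big)\le CN^p\omega(L/N)^p.$$

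For property 2, let $0<u\le\sqrt L$, $\alpha\ne0$ and $|\psi|\le1$. Lemma 4.5(b) gives
$$|\mathbb E_z[\psi(f)H_\alpha]|=|\mathbb E_z[(\psi(f)-\psi(1))H_\alpha]|\le2e^{-cL},$$
where $f$ is evaluated at $Lz/u$. Values $u\le0$ contribute nothing, and values $u>\sqrt L$ contribute at most $e^{-L/2}$. Summing over at most $(N+1)^m$ indices $\alpha$ proves property 2, with a smaller $c$.

For $u\in[1,2]$, the case $\alpha=0$ shows that $y$ has conditional density at least $\beta/4$ on $[0,1)$. This gives property 3. ∎

### 4.4 From Moments to Queries

*Proof of Theorem 4.1.* Put $n=d-1$ and write $x=(u,x')\in\mathbb R\times\mathbb R^n$. For a random $U$ as in Fact 3.5, let $F_U(x)=F(u,U^\top x')$, where $F$ is the network of Proposition 4.2. Write $\mathbb E_U$ for expectation over its examples. Write $\mathbb E_0$ for the *null law*, under which $(u,y)$ has the same distribution but $x'$ is an independent Gaussian.

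Fix a query $\psi$ and put $\pi=2^{-n^{c_0}/2}$. For each $(u,y)$, apply Fact 3.5 to the conditional law of $z$, with $\nu=\sum_{1\le|\alpha|\le N}|\mathbb E[H_\alpha(z)\mid u,y]|$. By Fubini's theorem and Markov's inequality, for all but a $\pi$ fraction of matrices $U$, the exceptional pairs $(u,y)$ have probability at most $\pi$. For these $U$, property 2 gives
$$|\mathbb E_U\psi-\mathbb E_0\psi|\le\tau_0:=n^{-N/16}+2e^{-cL}+2\pi.\tag{6}$$

Take an algorithm with tolerance at least $\tau_0$ and at most $1/(10\pi)$ queries. Run it with the null answers, so that its queries and its output $\widehat F$ are independent of $U$. With probability at least $4/5$, inequality (6) holds for all its queries and for the additional function $\psi_*=\min(1,(y-\widehat F(x))^2)$. The null answers are then valid for $F_U$, and property 3 gives
$$\|\widehat F-F_U\|_2^2\ge\mathbb E_U\psi_*\ge\mathbb E_0\psi_*-\tau_0\ge c.$$

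Multiplying $F$ by $\Lambda/(CN\omega(L/N))$ places every $F_U$ in $\mathcal H_{k,p}(\Lambda)$ and gives the stated error. Under the hypotheses of the theorem, $\min(1/\tau_0,1/(10\pi))\ge\min(d^{N/20},e^{cL})$ after decreasing $c$. ∎

## 5 Filtered PCA with Quadratic Filters

**Theorem 5.1.** For integers $N\ge2$ and $L\ge2N$, there is an SQ algorithm of cost $d^{2N}e^{CL}$ that learns $\mathcal H_{k,p}(\Lambda)$ to error $C\Lambda/(N\omega(L/N))$. Its running time is polynomial in this cost.

We normalize $\Lambda=1$. Throughout, the power $a$ of the label ranges over $\{1\}$ if $p<k-1$, and over $\{1,2\}$ otherwise. By Fact 3.1, $\|F^a\|_2\le C$ in either case.

### 5.1 An Idealized Calculation

Suppose we know a subspace $W\subseteq V$ exactly. Write points of $V$ as $x=(u,z)$, where $u\in W$ has dimension $\ell$ and $z$ has dimension $m=k-\ell$.

**Lemma 5.2.** Let $\delta=e^{-C_1L}$ for a sufficiently large constant $C_1$. Suppose that for all $a$, all $1\le|\alpha|\le N$ and all functions $w$,
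$$\big|\mathbb E[F^a\,w(u)H_\alpha(z)]\big|\le\delta\|w\|_4.\tag{7}$$
Then $\|F-h\|_2\le C/(N\omega(L/N))$ for some function $h$ of $u$ alone.

*Proof.* We may assume $m\ge1$. If $\Psi$ is homogeneous of degree $n\ge0$, then $\mathbb E[\Psi|x|^2]=(k+n)\mathbb E\Psi$. Substituting $|x|^2=|u|^2+|z|^2$ gives
$$\int_S\Psi|u|^2=\frac{\ell+n}{k+n}\int_S\Psi-\frac{\mathbb E[\Psi\,(|z|^2-m)]}{\mathbb E|x|^{n+2}}.\tag{8}$$
Hypothesis (7) will control the last term, because $|z|^2-m=\sqrt2\sum_iH_{2e_i}(z)$.

**Step 1: the residual.** If $\ell=0$, let $h=0$. Otherwise write $u=t\theta$ with $t=|u|$, and set
$$Y_i(\theta)=\frac{\mathbb E[t^iF\mid\theta]}{\mathbb E\,t^{i+1}}\quad(i=0,1),\qquad h(u)=t\,\big(Y_0^{\rm even}+Y_1^{\rm odd}\big)(\theta).$$
The superscripts denote even and odd parts. Differentiating under the expectation and applying Cauchy–Schwarz bounds $Y_i$ and its gradient by $C\,\mathbb E[|\nabla F|^2\mid\theta]^{1/2}$. Hence $\|\nabla h\|_p\le C$ by Jensen's inequality.

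So $G=F-h$ is homogeneous and $\|\nabla G\|_p\le C$. For $\ell\ge1$, the choice of $h$ ensures
$$\mathbb E[G\,Y(\theta)]=0\ \text{ for even }Y,\qquad\mathbb E[G\,tY(\theta)]=0\ \text{ for odd }Y.\tag{9}$$

**Step 2: $G$ is nearly orthogonal to monomials.** We claim that
$$\Big|\int_SG\,P_1(u)P_2(z)\Big|\le C^L\delta\tag{10}$$
for monomials with $\deg P_1\le L$ and $\deg P_2\le N$.

First take $P_2=1$. Write $P_1=t^jY(\theta)$, where $|Y|\le1$ and $Y$ has the parity of $j$. Start from (9) and apply (8) repeatedly with $\Psi=Gt^iY$, raising $i$ by two each time. The function $h$ does not depend on $z$, so it contributes nothing to the last term of (8). By (7) and (1), each step adds an error of at most $C^L\delta$. This proves (10) for $P_2=1$ and $\ell\ge1$. If $\ell=0$, use $\mathbb EF=\mathbb E[F(|x|^2-k)]$ instead.

For general $P_2$, expand it in Hermite polynomials inside the Gaussian expectation $\mathbb E[GP_1P_2]$. There are at most $(N+1)^k$ coefficients, each of size at most $\|P_2\|_2$. The constant term has just been handled, and (7) bounds the others. Dividing by $\mathbb E|x|^{1+\deg P_1+\deg P_2}$ and using (1) proves (10).

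**Step 3: a weighted Poincaré inequality.** Fixing $u$ cuts out of $S$ a sphere in the variable $z$. Let $\Pi$ project, on each such sphere, onto the harmonics of degree at most $N$. Let $\mathcal P$ be the space of polynomials of degree at most $L$ on $S$ that lie in the range of $\Pi$.

Using $|z|^2=1-|u|^2$, we can write each $P\in\mathcal P$ as $\sum_YP_Y(u)Y(z)$. Here $Y$ runs over an orthonormal basis of homogeneous harmonic polynomials of degree at most $N$, and $\deg P_Y\le L$. Orthonormality gives $|P_Y(u)|\le2^N\sup_S|P|$ for $|u|\le1/2$. By Fact 3.2(a,b), this representation has coefficient norm at most $C^L\|P\|_{L^2(S)}$. So (10) yields
$$\Big|\int_SGP\Big|\le C^L\delta\,\|P\|_{L^2(S)}\qquad(P\in\mathcal P).$$

The operator $J$ of Fact 3.2(c) commutes with orthogonal maps of $z$, and hence with $\Pi$. Thus $P=\Pi JG$ and $JP$ both lie in $\mathcal P$, and $\int_SP^2=\int_SG\,JP$. It follows that $\|\Pi JG\|_{L^2(S)}\le C^L\delta$.

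Now decompose
$$G=(I-\Pi)G+\Pi(G-JG)+\Pi JG.$$
On each sphere with $u$ fixed, the first term has mean square at most $|z|^2/N^2$ times that of $|\nabla G|$, by the spectrum of the spherical Laplacian. This term vanishes when $m=1$. The second term has mean square at most that of $G-JG$.

Put $r=N/L$ and define $q\in(1,\infty]$ by $1/q+2/p=1$. Jackson's theorem gives $\|G-JG\|_{L^p(S)}\le Cr/N$. So for any weight $\Phi\ge0$ depending only on $|z|$, Hölder's inequality gives
$$\int_SG^2\Phi\le\frac C{N^2}\big\|(r+|z|)^2\Phi\big\|_{L^q(S)}+C^L\delta\sup\Phi.\tag{11}$$
If $p<k-1$, taking $\Phi=1$ finishes the proof.

**Step 4: comparing scales.** Now let $p\ge k-1$. If $\ell=0$, then $2\mathbb EF^2=\mathbb E[F^2(|x|^2-k)]\le C\delta$, and we are done.

Otherwise put $\sigma^2=\mathbb EG^2/\ell$, so that $\int_S(G^2-\sigma^2|u|^2)=0$. Apply (8) repeatedly with $\Psi=(G^2-\sigma^2|u|^2)|u|^{2i}$. Only $F^2-2Fh$ contributes to the last term. Since $\|h\|_8\le C$ by Fact 3.1, inequalities (7) and (1) show that
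$$\Big|\int_S(G^2-\sigma^2|u|^2)|u|^{2i}\Big|\le C^L\delta\qquad(i\le CL).$$

Take $\Phi\asymp(r+|z|)^{-\mu}$ from Lemma 3.4. On $S$ it is a polynomial in $|u|^2$ of degree at most $CL$, and its coefficient norm is at most $C^L$ by Fact 3.2(a). The set $|z|\le1/2$ carries a constant fraction of its integral, so $\int_S|u|^2\Phi\ge c\int_S\Phi$. Combining these facts with (11) gives
$$\sigma^2\le\frac C{N^2}\cdot\frac{\|(r+|z|)^{2-\mu}\|_{L^q(S)}}{\int_S(r+|z|)^{-\mu}}+C^L\delta.\tag{12}$$

The set $\{|z|\le\rho\}\subseteq S$ has measure $\asymp\rho^m$, and $m\le k-1\le p$. There are two cases.

- If $m=p$, take $\mu=m$. The ratio in (12) is $\asymp(\log(1/r))^{1/q-1}=(\log(1/r))^{-2/p}$.
- If $m<p$, take $\mu=m+3$. The ratio is $\asymp r^{2-\mu+m/q}/r^{m-\mu}=r^{2-2m/p}$.

In both cases the ratio is at most $C/\omega(1/r)^2$. For large $C_1$, the remaining term is at most $L^{-2}\le(N\omega(L/N))^{-2}$. ∎

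### 5.2 Netting Over Filters

Let $\eta=e^{-C_2L}$ for a sufficiently large constant $C_2$, and let $\lambda=\eta^{2k+1}$. Choose a centered box in $\mathbb R^\ell$, of side $O(\sqrt{\log(1/\eta)})$, whose complement has Gaussian measure at most $\eta^2$. Tile it by cubes $Q$ of side $\eta$. For $\ell=0$ there is a single trivial cube.

There are at most $\eta^{-2k}$ cubes, each of mass at least $\eta^C$. The Gaussian density varies by a constant factor on each. Let $\bar b$ equal the Gaussian average of a function $b$ on each cube, and zero outside the box. The Poincaré inequality on cubes and Hölder's inequality outside the box give
$$\|b-\bar b\|_1\le C\eta\big(\|\nabla b\|_1+\|b\|_2\big),\qquad\|b-\bar b\|_2\le C\eta^c\big(\|\nabla b\|_2+\|b\|_r\big),\tag{13}$$
where $r>2$ is the exponent from Fact 3.1.

**Lemma 5.3.** If $|\mathbb E[F^a\mathbf 1_Q(u)H_\alpha(z)]|\le\lambda$ for all $a$, all $Q$ and all $1\le|\alpha|\le N$, then (7) holds.

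*Proof.* Let $b(u)=\mathbb E_z[F^aH_\alpha]$. Then $\|b\|_2\le C$, and
$$\|\nabla b\|_1\le a\|F^{a-1}\|_4\|\nabla F\|_2\|H_\alpha\|_4\le C^N.$$
The hypothesis gives $\|\bar b\|_1\le\eta$, so $\|b\|_1\le C^N\eta$ by (13). Hence $\|b\|_{4/3}\le(\|b\|_1\|b\|_2)^{1/2}\le\delta$. Hölder's inequality now gives (7). ∎

### 5.3 The Algorithm and Perturbation Bounds

Let $\zeta_0=e^{-C_3L}$ for a sufficiently large constant $C_3$.

> **Algorithm.** Maintain orthonormal vectors $w_1,\dots,w_\ell$ with span $W$, starting from $\ell=0$. Write $u=(\langle w_i,x\rangle)_{i\le\ell}$.
>
> 1. For each $a$, each cube $Q$ and each $1\le j\le N$, form the symmetric tensor whose orthonormal coordinates are $\mathbb E[y^a\mathbf 1_Q(u)H_\alpha(x_{W^\perp})]$ for $|\alpha|=j$. Flatten it to a matrix whose rows are indexed by its first mode. Estimate this matrix to operator norm error $\zeta_0$.
> 2. If $\ell<k$ and some estimate has operator norm at least $\lambda/(2\sqrt k)$, append its top left singular vector and return to step 1.
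> 3. Otherwise estimate each $\mathbb E[y\mathbf 1_Q(u)]$ to error $\zeta_0$. Output the resulting estimate of $\mathbb E[y\mid u\in Q]$ on each cube, and zero outside the box.

*Proof of Theorem 5.1.* We first bound the effect of a small rotation. If $O$ is orthogonal and $\|O-I\|_{\rm op}\le\zeta\le1$, then $O=e^X$ with $X$ skew-symmetric and $\|X\|_{\rm op}\le2\zeta$. Integrating along $e^{tX}$ gives
$$\|F\circ O-F\|_2\le\|\langle\nabla F(x),Xx\rangle\|_2\le C\zeta.$$
The last step holds because $\nabla F(x)$, $|x_V|$ and $x_{V^\perp}$ are independent. When $a=2$ is allowed, interpolating between $L^2$ and $L^8$ gives $\|F\circ O-F\|_4\le C\zeta^{1/3}$. In all cases, therefore,
$$\|(F\circ O)^a-F^a\|_2\le C\zeta^{1/3}.\tag{14}$$

Put $\zeta_{\ell+1}=C\zeta_\ell^{1/3}/\lambda$. Since $k$ is fixed, a large $C_3$ ensures $C\zeta_\ell^{1/3}\le\lambda/(4\sqrt k)$ for all $\ell\le k$. We show by induction that at stage $\ell$ there is an orthogonal $O$ with $OW\subseteq V$ and $\|O-I\|_{\rm op}\le\zeta_\ell$.

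Given such an $O$, the function $F'=F\circ O$ lies in $\mathcal H_{k,p}(1)$, and its relevant subspace $V'=O^{-1}V$ contains $W$. Its matrices in step 1 have column space inside $V'\cap W^\perp$. By (14) and Bessel's inequality, they are within $C\zeta_\ell^{1/3}$ of our estimates. So an appended vector is within $C\zeta_\ell^{1/3}/\lambda$ of $V'\cap W^\perp$. A plane rotation of comparable size moves it into that subspace while fixing $W$. Composing this rotation with $O$ completes the induction.

Suppose the algorithm stops with $\ell<k$. The matrices of $F'$ then have operator norm at most $\lambda/\sqrt k$ and rank at most $k$, so their Frobenius norms are at most $\lambda$. By Lemmas 5.3 and 5.2, $F'$ is within $C/(N\omega(L/N))$ of a function of $u$. If instead $\ell=k$, then $F'$ is itself a function of $u$.

In both cases $b=\mathbb E[F\mid u]$ is within $C/(N\omega(L/N))$ of $F$. It satisfies $\|\nabla b\|_2\le1$ and $\|b\|_r\le C$. By (13), the output is within $C\eta^c+\zeta_0\eta^{-C}\le1/L$ of $b$. This proves the error bound.

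The algorithm estimates at most $d^Ne^{CL}$ expectations, and accuracy $\zeta_0d^{-N/2}$ suffices for each. Each integrand $Z$ satisfies $\|Z\|_{3/2}\le\|y^a\|_2\|H_\alpha\|_6\le C^N$. Clipping $Z$ at $\pm M$ therefore changes its mean by at most $C^N/\sqrt M$. With $M=d^Ne^{CL}$, bounded queries of tolerance $d^{-3N/2}e^{-CL}$ suffice. ∎

**Remark 5.4.** For $p\ge k-1$ and $N=2$, step 1 involves only filtered means and covariances. Clipping $y^a$ at $e^{CL}$ changes them negligibly, by Fact 3.1 and Bessel's inequality. Sub-Gaussian matrix concentration [Ver10, Remark 5.40] then implements the algorithm with $d\,e^{CL}$ random examples. So the linear sample dependence on $d$ from [CKM20] is retained.

### 5.4 Putting Everything Together

*Proof of Theorem 1.2.* In both directions take $L=N\lceil\log d\rceil$. For the upper bound, apply Theorem 5.1 with $N=2+\lceil C\kappa/\omega(\log d)\rceil$.

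For the lower bound, let $N$ be the largest even integer at most $c\kappa/\omega(\log d)$. If $N\ge2$, Theorem 4.1 gives cost $d^{\Omega(N)}$.

Otherwise only $d^{\Omega(1)}$ is claimed, and linear functions suffice. There are $2^{\Omega(d)}$ of them in the class at pairwise distance greater than $\Lambda/2\ge2\varepsilon$. An algorithm of cost $M$ sees at most $(4M)^M$ transcripts from an oracle that rounds its answers. Hence $M\ge\sqrt d$ for large $d$. ∎

*Proof of Corollary 1.3.* For $p\ge k-1$, apply Theorem 5.1 with $N=2$ and the least $L$ satisfying $\omega(L/2)\ge C\kappa$. This gives the upper bounds.

For the lower bounds, fix an even $N\ge40A$. Take any large $L$ with $N\omega(L/N)\le c\kappa$, and set $d=\lceil e^{20cL/N}\rceil$, where $c$ is the constant of Theorem 4.1. That theorem gives $g(\kappa)d^A\ge e^{cL}$, so
$$g(\kappa)\ge2^{-A}e^{cL/2}.$$
If $p<k-1$ and $\kappa$ is large, every $L$ is allowed. If $p=k-1$, we can take $L=\exp(\Omega(\kappa^p))$. If $p>k-1$, we can take $L=\Omega(\kappa^{p/(p-k+1)})$. ∎

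## A Deferred Proofs

### A.1 Passing to a ReLU Network

Queries may be discontinuous in the label, so uniform approximation of $f$ is not enough. We use an integration-by-parts argument for convergence in total variation, in the spirit of [ABP99].

Let $f_n$ be the piecewise-affine interpolant of $\max(f,\min(1,|s|/n-1))$ on the Freudenthal triangulation of mesh $1/n$. It equals $1$ outside a bounded set. On each simplex its partial derivatives are difference quotients along edges, so $|\nabla f_n(s)|\le C\min(1,N/|s|)$. Moreover, $f_n\to f$ locally uniformly and $\nabla f_n\to\nabla f$ almost everywhere.

Define $F_n(u,z)=uf_n(Lz/u)$ for $u>0$, and $F_n=0$ otherwise. This function is continuous, homogeneous and piecewise linear, with finitely many pieces. Every such function is a maximum of minima of linear forms [Ovc02], so $F_n$ is a bias-free ReLU network. It satisfies (5), and hence property 1 of Proposition 4.2.

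We claim that for every integrable $w$ on $\mathbb R^m$,
$$\sup_{|\psi|\le1}\Big|\int\big(\psi(f_n)-\psi(f)\big)w\Big|\longrightarrow0.\tag{15}$$
It suffices to take the supremum over continuous $\psi$.

By Lemma 4.5(a), almost every point of $\{f=1\}$ has $f_n=1$ for all large $n$. This handles $w\mathbf 1_{f=1}$.

On $\{f<1\}$, the gradient of $f$ is bounded and almost everywhere nonzero. So $w\mathbf 1_{f<1}$ can be approximated in $L^1$ by functions $\langle X,\nabla f\rangle$, where $X$ is a smooth compactly supported vector field. Let $\Psi$ be an antiderivative of $\psi$, so that $\Psi$ is $1$-Lipschitz. Then
$$\int\big(\psi(f_n)-\psi(f)\big)\langle X,\nabla f\rangle=-\int\big(\Psi(f_n)-\Psi(f)\big)\operatorname{div}X+\int\psi(f_n)\langle X,\nabla f-\nabla f_n\rangle.$$
Both terms tend to zero uniformly in $\psi$. This proves (15).

For each $u>0$ and $|\alpha|\le N$, apply (15) with $w(s)$ equal to $H_\alpha(us/L)$ times the density of $s=Lz/u$. By dominated convergence in $u$, the left sides of properties 2 and 3 for $F_n$ converge to those for $F$. So $F_n$ satisfies Proposition 4.2 for large $n$, after decreasing $c$. ∎

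### A.2 Polynomial Weights

*Proof of Lemma 3.4.* Let $n=\lceil1/r\rceil$ and let $T_n$ be the Chebyshev polynomial. For $b\in[r,1]$, put
$$P_b(x)=\frac{1-T_n(1-2x)/T_n(1+2b^2)}{b^2+x}.$$
The numerator vanishes at $x=-b^2$, so $P_b$ is a polynomial of degree less than $n$. Since $T_n(1+2b^2)\ge1+2n^2b^2\ge3$, the numerator lies in $[2/3,4/3]$ for $x\in[0,1]$. Therefore
$$\int_r^1P_b(\rho^2)\,db\asymp\int_r^1\frac{db}{b^2+\rho^2}\asymp\frac1{r+\rho}.$$
The $\mu$-th power of the left side is the required polynomial. ∎
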